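# Comparing two contaminated samples whose moments coincide

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the data driven test of Pommeret (2011), which compares two contaminated samples through at most $d(n)$ moments and assumes that moments characterize the distributions. We ask what the test does when this assumption fails. It can in fact separate distributions having exactly the same moments, and we determine how many moments this takes. Suppose that the noises have an exponential moment and agree up to finitely supported terms, and that the tails of the signals are dominated by a function $F$ with finite Krein integral. Then the test is consistent against all alternatives if and only if $\min\{d(n),n/\log n\}/r_n\to\infty$, where $nF(r_n)=r_n$. For independent or exchangeable signals, the null limit requires no restriction on $d(n)$. As an illustration, the lognormal law is separated from its Stieltjes twin at the sharp threshold of $\sqrt{(\log n)/2}$ moments.

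**Keywords:** contaminated data; data-driven; indeterminate moment problem; two sample test

## 1 Introduction

Comparing moments is one of the oldest ways of comparing two samples. It is well suited to noisy data, since moments are easy to deconvolve. We observe $n$ independent copies $(X_s,U_s)$ of
$$X=Y+Z\qquad\text{and}\qquad U=V+W,$$
where $(Y,V)$, $Z$ and $W$ are independent and the noises $Z,W$ have known moments of all orders. The problem is to test
$$H_0:\mathcal L_Y=\mathcal L_V\qquad\text{against}\qquad H_1:\mathcal L_Y\ne\mathcal L_V .$$

Pommeret (2011) proposed a smooth test in the spirit of Neyman (1937). It studentizes the estimated differences between the first $k$ moments of $Y$ and $V$, and selects $k\le d(n)$ by Schwarz's rule, as in Ledwina (1994). He obtains a $\chi^2_1$ null limit under conditions which force $d(n)=o(\sqrt{\log n})$, and consistency whenever some moment differs. To make the test omnibus, he assumes that the distributions are determined by their moments.

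**Is that assumption necessary?** It appears to be. Stieltjes (1894) exhibited distinct laws having the moments of the lognormal (see also Heyde, 1963, and the survey of Lin, 2017). Against such a pair, the test with any fixed $k$ has asymptotic power equal to its level. Moreover, polynomials are not dense in $L^2$ of such laws (see Berg, 1996). This obstruction defeats polynomial chaos expansions (Ernst et al., 2012) and limits decisions based on exact moments (Cristi et al., 2026). The known remedies replace the moments by something else, such as ranks (Janic-Wróblewska and Ledwina, 2000) or moments damped by a kernel (Labouriau, 2026). We know of no result on the power of the unmodified moment statistic when $k$ grows.

We show that the assumption is not necessary, and we find the exact price of removing it. Let $F$ bound the tails of the signals and let $r_n$ solve $nF(r_n)=r_n$. Thus $r_n$ is the Hirsch index of a sample with tail $F$: about $r_n$ observations exceed $r_n$. For the noises and tails specified in Section 3, Theorems 2 and 3 give
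$$\text{consistency against all alternatives}\iff \frac{\min\{d(n),\,n/\log n\}}{r_n}\to\infty. \tag{1}$$
Theorem 1 shows that these large values of $d(n)$ leave the null limit unchanged. Here are some instances of (1).

- *Weibull tails.* Let $F(x)=e^{-x^\alpha}$. For $\alpha\ge1$ moments determine the laws, and any $d(n)\to\infty$ suffices. For $\alpha<1$ the exact requirement jumps to $d(n)/(\log n)^{1/\alpha}\to\infty$.
- *Lognormal tails.* The requirement is $d(n)\,e^{-\sqrt{2\log n}}\to\infty$.
- *Pareto tails.* For $F(x)=(1+x)^{-\alpha}$ it is $d(n)/n^{1/(1+\alpha)}\to\infty$, although most of the moments being compared need not exist.
- *No restriction on $k$.* With $d(n)=n$, the test is consistent whenever the tails are $o(1/\log x)$. This is false for tails $O(1/\log x)$.

Section 2 recalls the statistic and proves an inequality for self-normalized sums. Section 3 treats the null hypothesis and both directions of (1). Section 4 finds the sharp threshold for Stieltjes' example, and Section 5 discusses the assumptions.

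## 2 Statistical method

Let $P_i$ and $Q_i$ be the polynomials of degree $i$ such that $\mathbb EP_i(y+Z)=\mathbb EQ_i(y+W)=y^i$. Put $\xi_s=(P_i(X_s)-Q_i(U_s))_{1\le i\le k}$. Pommeret's statistic is
$$T_n(k)=\Big(\sum_s\xi_s\Big)'\Big(\sum_s\xi_s\xi_s'\Big)^{-1}\Big(\sum_s\xi_s\Big), \tag{2}$$
where we use the Moore–Penrose inverse if the matrix is singular.

Let $\mathcal G_k$ be the space of pairs $(g,h)$ of polynomials of degree at most $k$ with $\mathbb Eg(y+Z)=\mathbb Eh(y+W)$ for all $y$. It is spanned by $(1,1)$ and the pairs $(P_i,Q_i)$. Hence, with $0/0=0$,
$$T_n(k)=\sup_{(g,h)\in\mathcal G_k}\frac{\big(\sum_s(g(X_s)-h(U_s))\big)^2}{\sum_s(g(X_s)-h(U_s))^2}. \tag{3}$$
In particular, $T_n(k)$ is nondecreasing in $k$ and at most $n$. Throughout, $c$ and $C$ denote positive constants which may change from line to line.

We need a null bound for (2) that survives heavy tails and very large $k$. Such bounds are classical for symmetric vectors (Eaton and Efron, 1970; Pinelis, 1994), but unequal noises destroy symmetry. Without symmetry, Pinelis (2006) treats dimension one, and the bounds of Bertail et al. (2008) involve higher standardized moments. The next lemma has neither restriction. Its proof uses the leave-one-out identities of least squares, as in Forster and Warmuth (2002).

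**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent centered vectors in $\mathbb R^k$, not necessarily identically distributed. Suppose each takes finitely many values, all with probability at least $p$. Then the quadratic form $T$ in (2) satisfies $\mathbb ET^2\le Ck^2/p^2$, where $C$ is absolute.*

**Proof.** Put $\Gamma=\lambda I+\sum\xi_s\xi_s'$ and $J=\sum\xi_s$. By monotone convergence as $\lambda\downarrow0$, it suffices to treat $T=J'\Gamma^{-1}J$ with $\lambda>0$. The numbers $y_s=\xi_s'\Gamma^{-1}J$ and $\ell_s=\xi_s'\Gamma^{-1}\xi_s$ satisfy
$$\sum y_s=T,\qquad \sum y_s^2\le T,\qquad \sum\ell_s\le k .$$
Let $\Gamma_s,J_s,T_s$ be computed without $\xi_s$, and put $b_s=\xi_s'\Gamma_s^{-1}J_s$. The Sherman–Morrison formula gives
$$\frac{\ell_s}{1-\ell_s}=\xi_s'\Gamma_s^{-1}\xi_s,\qquad y_s=b_s+\ell_s(1-b_s),\qquad T-T_s=1-(1-\ell_s)(1-b_s)^2. \tag{4}$$

Call $s$ *exposed* if $\alpha'\Gamma_s^{-1}\alpha>1$ for some possible value $\alpha$ of $\xi_s$, and *weakly exposed* if this holds with $1/2$ in place of $1$. Neither property depends on $\xi_s$. Let $N\le N_1$ count the exposed and the weakly exposed indices. Then
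$$\mathbb EN_1\le p^{-1}\sum_s\mathbb P(\ell_s>1/3)\le 3k/p.$$

Suppose $s\ne t$ are exposed through the values $\alpha$ and $\beta$. Write $\|x\|^2=x'\Gamma_{st}^{-1}x$, where $\Gamma_{st}$ omits both vectors. Then $\|\alpha\|,\|\beta\|>1$, and by symmetry we may assume $\|\alpha\|\ge\|\beta\|$. After replacing $\xi_t$ by $\beta$, we have $\ell_t>1/2$ and
$$\alpha'\Gamma_s^{-1}\alpha\ge\frac{\|\alpha\|^2}{1+\|\beta\|^2}>\frac12,$$
so $s$ is still weakly exposed. Prescribing the value of one vector costs at most a factor $1/p$ in probability. Therefore
$$\mathbb EN(N-1)\le\frac2p\,\mathbb E\big(N_1\,\#\{t:\ell_t>1/2\}\big)\le\frac{12k^2}{p^2},$$
and $\mathbb EN^2\le15k^2/p^2$.

Put $\Lambda=T+k$, and let $\sum^*$ run over the indices that are not exposed. For these $\ell_s\le1/2$, so (4) gives $\sum^*b_s^2\le8\Lambda$ and $|T-T_s|\le\ell_s+2|b_s|+b_s^2$. Since $\xi_s$ is centered and independent of the other vectors, $\mathbb E\sum^*T_sb_s=0$. Hence
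$$\mathbb ET^2=\mathbb E\Big(T\sum_{s\text{ exposed}}y_s+T\sum\nolimits^*\ell_s(1-b_s)+\sum\nolimits^*(T-T_s)b_s\Big).$$
By Cauchy–Schwarz, the three terms are at most $\Lambda^{3/2}\sqrt N$, $C\Lambda^{3/2}\sqrt k$ and $C\Lambda^{3/2}$. Hölder's inequality then yields
$$\mathbb E\Lambda^2\le C\,(\mathbb E\Lambda^2)^{3/4}\big(\mathbb E(N+k)^2\big)^{1/4},$$
and the lemma follows. ∎

## 3 Data driven approach

The selected order $S_n$ is the smallest maximizer of $T_n(k)-k\log n$ over $1\le k\le d(n)$, and $T_n(S_n)$ is compared with a $\chi_1^2$ quantile. The test is *consistent* against an alternative if $T_n(S_n)\to\infty$ in probability. Since $0\le T_n(k)\le n$, we always have
$$S_n\le D_n:=\min\{d(n),\,1+n/\log n\}.$$

We use two conditions on the noises.

**(N1)** In distribution, $Z=\zeta+Z_0$ and $W=\zeta+W_0$ with independent summands, where $Z_0$ and $W_0$ take finitely many values.

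**(N2)** $\mathbb Ee^{t|Z|}+\mathbb Ee^{t|W|}<\infty$ for some $t>0$.

Condition (N1) covers equal noises, and also two arbitrary errors on a finite scoring scale.

### 3.1 The case where $H_0$ holds

Write $\bar T_n=\sup_{k\ge1}T_n(k)/k$. Note that independent signals are exchangeable under $H_0$.

**Theorem 1.** *Assume (N1) and let $(Y,V)$ be exchangeable. There is a constant $C$, depending only on $Z_0$ and $W_0$, such that for all $n\ge2$, all $k$ and every choice of $d(n)$,*
$$\mathbb ET_n(k)^2\le Ck^2,\qquad \mathbb E\bar T_n^2\le C\log n,\qquad \mathbb P(S_n\ne1)\le C/\log n .$$
*If also $0<\operatorname{Var}(X-U)<\infty$, then $T_n(S_n)$ converges in distribution to $\chi_1^2$.*

**Proof.** Absorb the two independent copies of $\zeta$ into the signals. Then $X=\tilde Y+Z_0$ and $U=\tilde V+W_0$, with $(\tilde Y,\tilde V)$ exchangeable. Convolution with $\zeta$ is injective on polynomials, so $\mathbb EP_i(\cdot+Z_0)$ and $\mathbb EQ_i(\cdot+W_0)$ are the same polynomial $f_i$. Given $(\tilde Y_s,\tilde V_s)$, the $i$th coordinate of $\xi_s$ thus has mean $f_i(\tilde Y_s)-f_i(\tilde V_s)$.

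Condition on the unordered pairs $\{\tilde Y_s,\tilde V_s\}$. The $\xi_s$ are then independent and centered. Each is a function of a fair coin and of copies of $Z_0$ and $W_0$, so Lemma 1 gives the first bound.

The second bound follows from
$$\bar T_n\le 1+2\max_{0\le j\le\lceil\log_2n\rceil}2^{-j}T_n(2^j).$$
If $S_n=k\ge2$, then $T_n(k)\ge(k-1)\log n$, so $\bar T_n\ge\frac12\log n$. This gives the third bound. Finally, the limit of $T_n(1)$ is given by the central limit theorem. ∎

### 3.2 The case where $D_n/r_n$ tends to infinity

Let $F:[0,\infty)\to(0,1]$ be continuous, nonincreasing and tending to zero. Let $\mathcal T_F$ be the class of laws such that, for some $A\ge1$,
$$\mathbb P(|Y|>Ax)\le AF(x)\quad\text{for all }x\ge0.$$
Define $r_n$ by $nF(r_n)=r_n$, so that $r_n\to\infty$. We assume the tail version of Krein's indeterminacy condition:

**(K)** $\displaystyle\int_1^\infty\frac{\log(1/F(x))}{x^2}\,dx<\infty$.

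By monotonicity, (K) implies
$$\log(1/F(x))=o(x),\qquad\text{and hence}\qquad\log n=o(r_n). \tag{5}$$

**Theorem 2.** *Assume (N1), (N2), (K) and $D_n/r_n\to\infty$. Let $Y$ and $V$ have distinct laws in $\mathcal T_F$, with any dependence between them. Then $\mathbb P(T_n(S_n)\ge cn)\to1$ for some $c>0$.*

**Proof.** We spend part of the degree on placing zeros at the outlying observations. This device is standard for outlying eigenvalues in the analysis of conjugate gradients (Axelsson and Lindskog, 1986).

For a function $f$, write
$$g_f=\sum_z\mathbb P(W_0=z)f(\cdot+z),\qquad h_f=\sum_z\mathbb P(Z_0=z)f(\cdot+z).$$
If $f$ is a polynomial of degree at most $k$, then $(g_f,h_f)\in\mathcal G_k$. For $f(x)=e^{itx}$,
$$\mathbb E\big(g_f(X)-h_f(U)\big)=\big(\mathbb Ee^{itY}-\mathbb Ee^{itV}\big)\,\mathbb Ee^{itZ}\,\mathbb Ee^{itW_0}.$$
The first factor is nonzero on some open interval. The other two are analytic, so their zeros are isolated. Thus some function $u(x)=\cos(tx+\theta)$ satisfies $m:=\mathbb E(g_u(X)-h_u(U))\neq0$.

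Call *evaluation points* the numbers $X_s+z$ and $U_s+z$, where $z$ ranges over the values of $W_0$ and $Z_0$. By (N2) and (5), the laws of $X$ and $U$ belong to $\mathcal T_F$. Put $R=\sqrt{r_nD_n}$, so that $r_n=o(R)$ and $R=o(D_n)$. The expected number of evaluation points outside $[-R,R]$ is $O(nF(r_n))=O(r_n)$. With probability tending to one there are at most $R$ of them, say $x_1,\dots,x_l$.

Let $u_R$ be the Taylor polynomial of $u$ of degree $\lceil CR\rceil$, with $C$ so large that $\sup_{[-R,R]}|u-u_R|\to0$. Define
$$f(x)=u_R(x)\prod_{i=1}^l\Big(1-\frac{x^2}{x_i^2}\Big).$$
On $[-R,R]$ the product lies in $[0,1]$ and is at least $1-x^2/R$. Hence $|f|\le2$ at every evaluation point, and $f-u\to0$ uniformly on $|x|\le R^{1/4}$.

The numbers $g_f(X_s)-h_f(U_s)$ are therefore bounded by $4$, and their average tends to $m$ in probability. The degree of $f$ is at most a deterministic $k=O(R)=o(D_n)$. Thus $k\le d(n)$ for large $n$ and $k\log n=o(n)$. By (3),
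$$T_n(S_n)\ge T_n(k)-k\log n\ge n\big(m^2/16+o_{\mathbb P}(1)\big).\qquad ∎$$

### 3.3 The case where $D_n/r_n$ does not tend to infinity

**Theorem 3.** *Assume (N1), (N2) and (K). Suppose that $D_n\le Kr_n$ for some constant $K$ and infinitely many $n$. Then there are distinct laws $\mu_+,\mu_-\in\mathcal T_F$ with*
$$\int x^i\,d(\mu_+-\mu_-)=0\qquad\text{for all }i\ge 0$$
*and the following property. If $Y\sim\mu_+$ and $V\sim\mu_-$ are independent, then along a subsequence $\mathbb P(S_n=1)\to1$ and $T_n(S_n)=O_{\mathbb P}(1)$. If moreover $\int_0^\infty xF(x)\,dx<\infty$, then $T_n(S_n)$ converges to $\chi_1^2$ along this subsequence, so the power tends to the level.*

The idea is that a polynomial of degree $O(r_n)$ which is of moderate size on the sample behaves like a band-limited function. It therefore cannot detect a difference carried by high frequencies.

Let $\mathcal B_\gamma$ be the space of bounded continuous real functions whose Fourier transform is supported in $[-\gamma,\gamma]$. We use the inclusion $\mathcal B_\gamma\mathcal B_{\gamma'}\subset\mathcal B_{\gamma+\gamma'}$ and Bernstein's inequality $\|G^{(m)}\|_\infty\le\gamma^m\|G\|_\infty$ for $G\in\mathcal B_\gamma$ (Boas, 1954, Chapter 11). Write $\operatorname{sinc}x=(\sin x)/x$. The following construction is classical and goes back to Ingham (1934).

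**Lemma 2.** *Let $w\ge1$ be even and nondecreasing on $[0,\infty)$, with $\int_1^\infty x^{-2}\log w(x)\,dx<\infty$. There is an even $\psi\in\mathcal B_1$ with $\psi(0)=1$ and $0\le\psi\le C/w$.*

**Proof.** The integers $m_j=\lceil\log w(2^{j+1})\rceil$ satisfy $\sum m_j2^{-j}<\infty$. Choose $j_0$ with $2e\sum_{j\ge j_0}m_j2^{-j}\le1$, and put
$$\psi(x)=\prod_{j\ge j_0}\operatorname{sinc}(e2^{-j}x)^{2m_j}.$$
This is the characteristic function of a sum of independent uniform variables, and that sum is bounded by $1$. For $j\geq j_0$ and $2^j\le|x|<2^{j+1}$, we have $\psi(x)\le e^{-2m_j}\le1/w(x)$. ∎

**The two laws.** Put $v(x)=(2+x)^2/F(x)$ for $x\ge0$. Fix $b\ge1$ such that $\mathbb P(|Z|\le b)\ge1/2$ and $\mathbb P(|W|\le b)\ge1/2$. A constant $A\ge4$ and an even probability density $\varphi\in\mathcal B_1$ will be chosen after Lemma 3.

Among the $n$ with $D_n\le Kr_n$, pick $n_1<n_2<\cdots$ such that $F(r_{n_1})\le1/(16A)$ and $F(r_{n_{j+1}})\le F(r_{n_j})/2$. Put $R_j=Ar_{n_j}$ and
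$$\rho(x)=\frac{c_0}{v(|x|)}+\sum_j\frac1{n_j}\mathbf 1\{|x|\le2R_j\}.$$
The sum has mass $\sum_j4AF(r_{n_j})\le1/2$, and $\int dx/v(|x|)\le1$. So $\rho$ is a probability density for some $c_0\ge1/2$. Let $\mu_\pm$ have the densities
$$\tfrac12\rho(x)+\tfrac12\varphi(x)(1\pm\cos3x).$$

Let $Y\sim\mu_+$ and $V\sim\mu_-$ be independent. From now on $n=n_j$ and $R=R_j$, with $j$ large. The densities of $X$ and $U$ are at least
$$\frac1{8v(|x|+b)}\ \text{ on }\mathbb R,\qquad\text{and}\qquad\frac1{4n}\ \text{ on }[-R,R]. \tag{6}$$

Call $X_s$ an *anchor* if $|U_s|\le1$. With probability tending to one the following hold, with constants depending only on $F$ and $b$.

**(a)** Every interval in $[-R,R]$ of length $L\ge C\log n$ contains at least $cL$ anchors at mutual distance at least $1$.

**(b)** Put $v_i=v(|i|/4+b+1)$. Every cell $[i/4,(i+1)/4]$ with $v_i\le\sqrt n$ contains at least $cn/v_i$ anchors.

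Indeed, by (6), any $m$ given disjoint unit intervals in $[-R,R]$ are all free of anchors with probability at most $e^{-c'm}$. Take $m$ consecutive intervals of the form $[2i,2i+1]$. For small fixed $\epsilon$, fewer than $\epsilon m$ of them are occupied with probability at most
$$\binom m{\lfloor\epsilon m\rfloor}e^{-c'(1-\epsilon)m}\le e^{-c'm/2}.$$
There are at most $n^2$ such families, so (a) follows. Statement (b) follows from (6) and Chernoff's bound, since it concerns $O(n^{1/4})$ binomial counts with means at least $c\sqrt n$.

The next lemma is a weighted, random relative of the sampling bounds of Duffin and Schaeffer (1945) and Coppersmith and Rivlin (1992).

**Lemma 3.** *There are $\delta>0$ and $B\ge1$, depending only on $F$ and $b$, such that the following holds under (a) and (b) for large $n$. Let $g$ be a polynomial of degree at most $\delta R$ whose squares at the anchors sum to at most $n$. Then some $G\in\mathcal B_1$ satisfies*
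$$|g-G|\le1/n\ \text{ on }[-R/4,R/4],\qquad |G'(x)|\le w(x):=v(2|x|+b+2)^B\ \text{ on }\mathbb R .$$

**Proof.** Suppose $x_1,\dots,x_m$ are at mutual distance at least $\Delta$ and within distance $L$ of $x$. Lagrange interpolation with remainder gives, for smooth $f$,
$$|f(x)|\le\frac{(2L/\Delta)^{m-1}}{(m-1)!}\max_i|f(x_i)|+\frac{L^m}{m!}\|f^{(m)}\|_\infty. \tag{7}$$
By (a) and (5), there is $C_1\ge1$ with the following property. Within distance $C_1\lceil\log n\rceil$ of each point of $[-3R/4,3R/4]$, there are $\lceil\log n\rceil$ anchors at mutual distance at least $1$. Put
$$a=1/(4eC_1),\qquad l=\lfloor aR/8\rfloor,\qquad k=\lfloor\delta R\rfloor.$$

*Step 1: construction of $G$.* For small $\delta$, (a) provides $k+1$ anchors in $[-R,R]$ at mutual distance at least $cR/k$. Since $|g|\le\sqrt n$ at the anchors, (7) gives
$$|g(x)|\le\sqrt n\,\big(C(1+|x|/R)\big)^k, \tag{8}$$
with $C$ independent of $\delta$.

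Let $\kappa$ be the probability density proportional to $\operatorname{sinc}(ax/l)^{2l}$. The latter function is at least $1/2$ on $[-1,1]$, so $\kappa(x)\le(R/(8|x|))^{2l}$. The cutoff $\omega=\kappa*\mathbf 1_{[-R/2,R/2]}$ belongs to $\mathcal B_{2a}$, takes values in $[0,1]$, and satisfies
$$1-\omega(x)\le R4^{-l}\quad(|x|\le R/4),\qquad \omega(x)\le R4^{-l}\Big(\frac{3R}{4|x|}\Big)^{2l}\quad(|x|\ge3R/4).$$
Fix $\delta$ so small that $k\le l$ and $(2C)^k\le2^l$, with $C$ as in (8). Put $G=g\omega$. By (5), $\sqrt n\,R\,2^{-l}\le1/n$ for large $n$. Hence $|g-G|\le1/n$ on $[-R/4,R/4]$, and $|G|\le1/n$ outside $[-3R/4,3R/4]$. Multiplication by a polynomial does not enlarge the Fourier support, so $G\in\mathcal B_{2a}\subset\mathcal B_1$. Also $|G|\le|g|$.

*Step 2: a bound polynomial in $n$.* If $\|G\|_\infty>1$, the maximum of $|G|$ is attained in $[-3R/4,3R/4]$. Apply (7) there with $m=\lceil\log n\rceil$, $\Delta=1$ and $L=C_1m$. Bernstein's inequality gives
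$$\|G\|_\infty\le(2eC_1)^m\sqrt n+(2eaC_1)^m\|G\|_\infty .$$
Since $2eaC_1=1/2$, we get $\|G\|_\infty\le n^{C_2}$ for some $C_2\ge1$.

*Step 3: a bound free of $n$.* Every cell $[i/4,(i+1)/4]$ contains a point $x$ with
$$|G(x)|\le C\,v(|x|+b+2)^{2C_2}. \tag{9}$$
If $v_i\le\sqrt n$, then by (b) some anchor in the cell has $g^2\le v_i/c$. Otherwise $n^{C_2}\le v_i^{2C_2}$, and Step 2 applies.

Put $w_0(x)=v(2|x|+b+2)^{2C_2}$ and take $\psi$ from Lemma 2 for $w_0$. Fix $x_0$ and let $G_0=G\,\psi(\cdot-x_0)\in\mathcal B_2$. This function vanishes at infinity, so $|G_0|$ attains its maximum. By Bernstein's inequality, $|G_0|\ge\|G_0\|_\infty/2$ throughout a cell containing the maximum. At the point $x$ of that cell given by (9),
$$\|G_0\|_\infty\le C\,\frac{v(|x|+b+2)^{2C_2}}{w_0(x-x_0)}\le Cw_0(x_0),$$
because $|x|\le2\max(|x_0|,|x-x_0|)$. As $\psi(0)=1$ and $\psi'(0)=0$,
$$|G'(x_0)|=|G_0'(x_0)|\le2\|G_0\|_\infty\le Cw_0(x_0).$$
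Since $v\ge4$, the constant can be absorbed into the exponent $B$. ∎

**Proof of Theorem 3.** Take $A=\max(4,K/\delta)$, so that $S_n\le D_n\le\delta R$. By Lemma 2, choose an even probability density $\varphi\in\mathcal B_1$ with
$$\varphi(x)\le C\,w(2x)^{-4}e^{-\sqrt{|x|}}.$$
The uniform pieces of $\rho$ put mass at most $8AF(x)$ outside $[-2Ax,2Ax]$, and the other components have tails $O(F)$. Hence $\mu_\pm\in\mathcal T_F$. Their difference has the rapidly decreasing density $\varphi(x)\cos3x$, whose Fourier transform vanishes on $(-2,2)$. All its moments therefore vanish.

We work on the event where (a) and (b) hold, together with their analogues with $X$ and $U$ interchanged. Divide $[-1,1]^2$ into finitely many squares of side at most $1/(10w(1))$. By (6), we may also assume that each square contains at least $cn$ of the pairs $(X_s,U_s)$.

*Reduction to a band-limited function.* Let $k\le\delta R$ and $(g,h)\in\mathcal G_k$, with $\sum_s(g(X_s)-h(U_s))^2=n$. Subtracting a common constant, assume $h(0)=0$. Put
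$$M=1+\max_{[-1,1]}\max(|g|,|h|).$$
By Minkowski's inequality, Lemma 3 applies to $g/M$, and by symmetry to $h/M$. On $[-1,1]$, both $g$ and $h$ are thus within $M/n$ of functions with Lipschitz constant $Mw(1)$.

Each square contains a pair with $|g(X_s)-h(U_s)|\le c^{-1/2}$. For large $n$ it follows that
$$|g(x)-h(y)|\le c^{-1/2}+M/4\qquad\text{on }[-1,1]^2.$$
Taking $y=0$ bounds $g$, and this in turn bounds $h$. We obtain $M\le1+2c^{-1/2}+M/2$, so $M\le C$. Consequently some $G\in\mathcal B_1$ satisfies
$$|g-G|\le C/n\ \text{ on }[-R/4,R/4],\qquad|G'|\le Cw. \tag{10}$$

*Comparison with a null sample.* Generate $Y_s$ together with a companion $Y_s^*$ as follows. With probability $1/2$, let $Y_s=Y_s^*$ have density $\rho$. Otherwise draw them independently from $\varphi(x)(1+\cos3x)$ and $\varphi(x)(1-\cos3x)$. Put $X_s^*=Y_s^*+Z_s$. The sample $(X_s^*,U_s)$ satisfies the hypotheses of Theorem 1, and we denote its statistics by $T_n^*(k)$.

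The bound on $\varphi$, condition (N2) and $\log w(x)=o(|x|)$ give
$$\mathbb P\big(X_s\ne X_s^*,\ \max(|X_s|,|X_s^*|)\ge|x|\big)\le Cw(x)^{-4}. \tag{11}$$
Now $w(R/4)\ge v(r_n)\ge n$. So with probability tending to one, $X_s$ and $X_s^*$ lie in $[-R/4,R/4]$ whenever they differ. Put $\eta_s(x)=\mathbf 1\{X_s>x\}-\mathbf 1\{X_s^*>x\}$. By (10),
$$\Delta_s:=g(X_s)-g(X_s^*)=\int G'(x)\eta_s(x)\,dx+O(1/n).$$
For every $G\in\mathcal B_1$, the function $\mathbb EG(\cdot+Z)$ is also in $\mathcal B_1$. Its Fourier support is disjoint from that of $\varphi(y)\cos3y$, so
$$\int G'(x)\,\mathbb E\eta_s(x)\,dx=\int\mathbb EG(y+Z)\,\varphi(y)\cos3y\,dy=0 .$$
It follows that $|\sum\Delta_s|+(\sum\Delta_s^2)^{1/2}\le C(1+\Xi)\sqrt n$, where
$$\Xi=\frac1{\sqrt n}\int w(x)\Big\{\Big|\sum_s\big(\eta_s(x)-\mathbb E\eta_s(x)\big)\Big|+\Big(\sum_s\eta_s(x)^2\Big)^{1/2}\Big\}dx .$$
The variable $\Xi$ does not depend on $k$, $g$ or $h$. By (11), $\mathbb E\eta_s(x)^2\le Cw(x)^{-4}$, so $\mathbb E\Xi\le C\int dx/w(x)<\infty$.

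Applying (3) to the null sample gives
$$\Big|\sum_s(g(X_s)-h(U_s))\Big|\le\Big|\sum_s\Delta_s\Big|+T_n^*(k)^{1/2}\Big(\sqrt n+\big(\textstyle\sum_s\Delta_s^2\big)^{1/2}\Big).$$
Take the supremum over $(g,h)$. With probability tending to one,
$$T_n(k)\le C(1+\Xi)^2\big(1+T_n^*(k)\big)\qquad\text{for all }k\le\delta R. \tag{12}$$
Theorem 1 now gives $\max_{k\le D_n}T_n(k)/k=O_{\mathbb P}(\sqrt{\log n})$ and $T_n(1)=O_{\mathbb P}(1)$. Hence $\mathbb P(S_n=1)\to1$ and $T_n(S_n)=O_{\mathbb P}(1)$.

If $\int xF(x)\,dx<\infty$, the signals have finite variances and equal means, so $T_n(1)$ converges to $\chi_1^2$. ∎

Theorems 2 and 3 together prove (1).

**Corollary 1.** *Assume (N1) and (N2), and take $d(n)=n$. The test is consistent against every alternative with*
$$\mathbb P(|Y|>x)+\mathbb P(|V|>x)=o(1/\log x),$$
*and in particular against every pair of distinct laws with the same finite moments. The statement is false with $O$ in place of $o$.*

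**Proof.** Dominate both tails by a continuous nonincreasing $F\le1$ with $F(x)\ge1/(1+x)$ and $F(x)=o(1/\log x)$. Then (K) holds and $r_n\ge\sqrt n/2$. Hence $r_n=nF(r_n)=o(n/\log n)$, and Theorem 2 applies. For $F(x)=1/\log(e+x)$ we have $r_n\ge n/\log(e+n)$, and Theorem 3 applies. ∎

## 4 Illustration

Criterion (1) concerns the hardest alternatives in a class. A given pair can be separated much earlier. Take $Z=W=0$ and let $\phi$ be the standard normal density. Let $\log X$ and $\log U$ be independent, with densities $\phi(y)$ and $\phi(y)(1+\sin2\pi y)$. This is Stieltjes' example: $\mathbb EX^j=\mathbb EU^j=e^{j^2/2}$ for all integers $j$.

**Theorem 4.** *Fix $0<\epsilon<1/2$.*

*(i) If $d(n)\le(1-\epsilon)\sqrt{(\log n)/2}$, then $T_n(S_n)$ converges in distribution to $\chi_1^2$.*

*(ii) If $d(n)\ge(1+\epsilon)\sqrt{(\log n)/2}$, then $T_n(S_n)\to\infty$ in probability.*

**Proof.** (i) Let $k=d(n)$ and $e_j(x)=e^{-j^2}x^j$. By (3), we may take $\xi_s=(e_j(X_s)-e_j(U_s))_{1\le j\le k}$.

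For both laws, the Gram matrix of $e_0,\dots,e_k$ is the Toeplitz matrix $(e^{-(i-j)^2/2})$. By Poisson summation, its symbol is $\sqrt{2\pi}\sum_me^{-(\theta+2\pi m)^2/2}\ge c$. Hence the covariance matrix $\Sigma$ of the centered vector $\xi_s$ satisfies $\Sigma\succeq2cI$. Its diagonal entries are at most $2$.

For $q=1+\epsilon$ and $j\le k$,
$$\mathbb Ee_j(X)^{2q}=e^{2q\epsilon j^2}\le n^{\epsilon(1-\epsilon)},$$
and the corresponding moment of $U$ is at most twice as large. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum\eta_s|^q\le2\sum\mathbb E|\eta_s|^q$ for independent centered variables and $1\le q\le2$. Applied to $\hat\Sigma=n^{-1}\sum\xi_s\xi_s'$, it gives
$$\mathbb E|\hat\Sigma_{ij}-\Sigma_{ij}|^q\le Cn^{-\epsilon^2}.$$
As $k^2\le\log n$, we have $\hat\Sigma\succeq cI$ with probability tending to one. Thus $T_n(k)=O_{\mathbb P}(k)=o_{\mathbb P}(\log n)$. Therefore $\mathbb P(S_n=1)\to1$, and the central limit theorem concludes.

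(ii) Put $L=\sqrt{2\log n}$. For $0<\tau<\epsilon/2$, let $i=\lfloor\tau L\rfloor$, $j=\lceil L/2\rceil$ and
$$f(x)=(xe^{-L})^j\,\mathrm{Ch}_i(xe^{-L}),$$
where $\mathrm{Ch}_i$ is the Chebyshev polynomial of degree $i$. For large $n$, $i+j\le d(n)$.

With probability tending to one, no observation exceeds $e^L$. So we may replace $f$ by $\bar f=f\mathbf 1_{(0,e^L]}$. Since $n\phi(L+t)=e^{-Lt}\phi(t)$ and $|\mathrm{Ch}_i|\le1$ on $[0,1]$, we have $\mathbb E\bar f(X)^2+\mathbb E\bar f(U)^2\le3/n$. Consequently
$$\sum_s(f(X_s)-f(U_s))^2=O_{\mathbb P}(1),\qquad\sum_s(f(X_s)-f(U_s))=I+O_{\mathbb P}(1),$$
where $I=n\,\mathbb E(\bar f(X)-\bar f(U))$. Because $\mathbb Ef(X)=\mathbb Ef(U)$, this quantity can be computed from the unobserved tail:
$$I=\int_0^\infty\mathrm{Ch}_i(e^t)\,e^{(j-L)t}\,\phi(t)\sin\big(2\pi(L+t)\big)\,dt .$$

Put $\Phi(t)=\tau\operatorname{arccosh}(e^t)-t/2$. The factor $\mathrm{Ch}_i(e^t)e^{(j-L)t}$ lies between $\frac14e^{-t}e^{L\Phi(t)}$ and $e^te^{L\Phi(t)}$. The function $\Phi$ is strictly concave, with a positive maximum at
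$$t_\tau=-\tfrac12\log(1-4\tau^2)\in(0,1/2).$$

Fix two distinct values of $\tau$. For every $L$, at least one of them satisfies $|\sin2\pi(L+t_\tau)|\ge c$, with $c$ independent of $L$. Use that value. On a neighbourhood of $t_\tau$ of fixed size, the sine keeps its sign and is at least $c/2$ in modulus. This neighbourhood contributes at least $e^{L(\Phi(t_\tau)-o(1))}$ in modulus. The rest of the integral is $O(e^{L(\Phi(t_\tau)-c')})$ for some $c'>0$. Hence $|I|\ge e^{cL}$ for large $n$.

By (3), $T_n(i+j)\ge e^{cL}$ with probability tending to one, whereas the penalty $(i+j)\log n$ is $O(L^3)$. ∎

**Remark 1.** The threshold lies just beyond the range $d(n)=o(\sqrt{\log n})$ of Pommeret (2011). Within that range the test is blind to Stieltjes' example. By Theorem 1, the threshold can be crossed without changing the null limit.

## 5 Discussion

A test based on moments does not need the moments to determine the signals. A sample imposes no constraint on a polynomial beyond its range, and studentization exploits this once the degree is large enough. Criterion (1) gives the exact order of that degree.

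Determinacy does matter for the noises. Let $\mu\ne\nu$ have the same moments and take independent samples. The alternative $Y,W\sim\mu$ and $V,Z\sim\nu$ produces the same data as the null model $Y,V\sim\mu$ and $Z,W\sim\nu$. No test that knows only the moments of the noises can separate the two.

Condition (N1) cannot simply be deleted from Theorem 1. Take $Y=V=W=0$, $Z$ standard normal and $m=\lceil3\log n\rceil$. The polynomial $g(x)=1-x^{2m}/\mathbb EZ^{2m}$ has a partner $h$ in $\mathcal G_{2m}$ with $h(0)=0$. We have $\mathbb EZ^{2m}\ge(2m/e)^m$, and $\max_sZ_s^2\le2\log n$ with probability tending to one. So $g\to1$ uniformly on the sample, and $T_n(2m)/n\to1$ in probability under $H_0$.

However, any pair of noises satisfying (N2) can be brought under (N1). Their laws are determined by their moments, so one can add a simulated copy of $W$ to each $X_s$ and a simulated copy of $Z$ to each $U_s$. Theorems 1–3 then apply to the modified data. The comparison (12) itself does not use (N1).

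Two cases are not settled here: the level for paired signals that are not exchangeable, and the power against equal moments of a correctly calibrated test on the unmodified data when (N1) fails.
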